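# A Local Proof of the Grid Point Theorem for Weber Problems with Barriers and Block Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A new facility is to be placed in the plane so as to minimize a positively weighted sum of travel distances to finitely many mutually reachable existing facilities. Lengths are measured by a block norm. Finitely many pairwise disjoint convex polyhedra, possibly unbounded, are barriers to both travel and location. Hamacher and Klamroth proved that an optimal location can be found among the points of a finite grid.

We give a short, self-contained proof of their theorem. An optimal location that is not a grid point can be moved a little in two opposite directions without losing optimality. Hence an optimal location farthest from the origin is a grid point. The argument uses neither the cells of the grid, nor the existence of shortest paths, nor any result on the problem without barriers.

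## 1 Introduction

A continuous location problem becomes a finite one once a finite set is known to contain an optimal solution. For the Weber problem with polyhedral distances and no barriers, such sets go back to Durier and Michelot 1985 [3] and Ward and Wendell 1985 [10]. With barriers the objective function is no longer convex. Larson and Sadiq 1983 [8] and Batta, Ghose and Palekar 1989 [1] nevertheless obtained finite candidate sets for the Manhattan metric. Hamacher and Klamroth 2000 [5, Theorem 1] did so for all block norms and convex polyhedral barriers, the problem classified as $1/P/\mathcal B/\gamma_{\mathcal B}/\sum$. More general objectives were reduced to finitely many convex subproblems by Klamroth 2001 [6] and by Dearing, Klamroth and Segars 2005 [2]; see also the monograph [7].

The simplest earlier proof for general block norms that we know of is the one in [5]. It rests on four facts:

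1. Some shortest permitted path is piecewise linear and bends only at extreme points of barriers. This extends a result of Viegas and Hansen 1985 [9] and is obtained by repeatedly straightening a path.
2. If an existing facility or an extreme point of a barrier can be reached without detour from an interior point of a grid cell, then it can be so reached from the whole cell ("$\gamma$-visibility").
3. Each cell is convex and lies in a cell of the grid of an auxiliary problem without barriers.
4. The auxiliary objective has linear level curves on its cells [10].

The second and third facts concern entire cells and are stated in [5] without proof.

In this paper we work in an arbitrarily small neighborhood of one optimal point, so no statement about cells is needed. The geometry reduces to one observation: a line of sight that meets no corner survives a small displacement of its target. Applied twice, it also replaces the straightening of paths.

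We keep from [5] the idea of bounding the objective from above by routing all travel through fixed intermediate points. Our Lemma 2 is a local form of that decomposition. Its choice of the nearest intermediate point resembles a tie-breaking rule for shortest path maps, see Fekete, Mitchell and Beurer 2005 [4]. The back facets in Lemma 1 are a standard tool in visibility computations, and the final extremal choice is familiar from linear programming.

Section 2 states the problem and proves the two lemmas. Section 3 proves the theorem, and Section 4 records two extensions.

## 2 Barrier distances and visibility

Let $\mathcal B=\{B_1,\dots,B_N\}$ be a family of pairwise disjoint closed convex polyhedra in $\mathbb R^2$, bounded or not, and let $\mathcal P(\mathcal B)$ be the set of their extreme points. The feasible region is the closed set
$$F:=\mathbb R^2\setminus\bigcup_{i=1}^N\operatorname{int}(B_i).$$
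A barrier without interior obstructs nothing, and deleting it only shrinks the grid defined below. We therefore assume that all barriers are two-dimensional. Since they are disjoint, their facets lie in $F$.

The existing facilities $Ex_1,\dots,Ex_M$ lie in a connected subset of $F$ and have weights $w_m>0$. We put
$$S:=\{Ex_1,\dots,Ex_M\}\cup\mathcal P(\mathcal B).$$

A *block norm* $\|\cdot\|$ is a norm whose unit ball is a polygon. The extreme points $d_1,\dots,d_\delta$ of this polygon are the *fundamental directions*. On the cone spanned by two consecutive fundamental directions the norm is linear, since it agrees there with the linear function that equals $1$ on the edge joining them.

A *permitted path* is a piecewise continuously differentiable curve $p$ in $F$, and its length is $\int\|p'(t)\|\,dt$. Let $\gamma_{\mathcal B}(X,Y)\in[0,\infty]$ be the infimum of the lengths of the permitted paths from $X$ to $Y$. We will not need to know that it is attained. The problem $1/P/\mathcal B/\gamma_{\mathcal B}/\sum$ is to minimize
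$$f_{\mathcal B}(X):=\sum_{m=1}^M w_m\,\gamma_{\mathcal B}(X,Ex_m),\qquad X\in F.$$

We say that $X$ *sees* $Y$ if the segment $[X,Y]$ lies in $F$. The set of points seen from $X$ is closed because $F$ is closed. Concatenation of paths gives the triangle inequality for $\gamma_{\mathcal B}$, and $\|\int p'\|\le\int\|p'\|$ gives
$$\gamma_{\mathcal B}(X,Y)\ge\|Y-X\|,\quad\text{with equality if $X$ sees $Y$.}\tag{1}$$
Throughout, "near $Y$" means "in some neighborhood of $Y$".

**Lemma 1** *Suppose that $X$ sees $Y$, where $Y=X$ is allowed, and that $[X,Y]\setminus\{X\}$ contains no extreme point of a barrier. Then $X$ sees all feasible points near $Y$.*

**Proof:** For a facet $e$ of a barrier $B$, let $H_e$ be the open halfplane that contains $\operatorname{int}(B)$ and is bounded by the line through $e$. Then $\operatorname{int}(B)$ is the intersection of these halfplanes. Call $e$ a *back facet* if $X\in H_e$, and let $R$ be the union of the back facets of all barriers. This is a closed set.

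If $Y'\in F$ is not seen from $X$, then $[X,Y']$ meets $R$. Indeed, on its way from $X$ to $Y'$ this segment leaves the interior of some barrier. At that point it leaves one of the halfplanes $H_e$ of this barrier. The point therefore lies on $e$, and $X\in H_e$.

On the other hand, $[X,Y]$ misses $R$. Suppose that it meets a back facet $e$ of a barrier $B$ in a point $Z$. Since $X\in H_e$, we have $Z\ne X$. So $Z$ is not an extreme point, and $\operatorname{int}(B)$ coincides with $H_e$ near $Z$. As $[X,Z]\setminus\{Z\}\subset H_e$, the segment $[X,Y]$ meets $\operatorname{int}(B)$, a contradiction.

By compactness, $[X,Y']$ also misses $R$ for all $Y'$ near $Y$. Every such $Y'$ that is feasible is thus seen from $X$. □

**Lemma 2** *Let $X\in F$ with $\gamma_{\mathcal B}(X,Ex_m)<\infty$. Then some point $I_m\in S$ sees all feasible points near $X$ and satisfies*
$$\gamma_{\mathcal B}(X,Ex_m)=\|I_m-X\|+\gamma_{\mathcal B}(I_m,Ex_m).\tag{2}$$

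**Proof:** Take any permitted path $p$ from $X$ to $Ex_m$, and let $Y$ be the last point along $p$ that is seen from $X$. The segment $[X,Y]$ meets $S$. This is clear if $Y=Ex_m$. Otherwise it follows from Lemma 1, because the points of $p$ just after $Y$ are feasible and not seen from $X$.

Let $I$ be the point of $S\cap[X,Y]$ nearest to $X$. By Lemma 1, now applied from $I$ to $X$, the point $I$ sees all feasible points near $X$. By (1) and the triangle inequality,
$$\begin{aligned}
\operatorname{length}(p)&\ge\|Y-X\|+\gamma_{\mathcal B}(Y,Ex_m)\\
&=\|I-X\|+\gamma_{\mathcal B}(I,Y)+\gamma_{\mathcal B}(Y,Ex_m)\\
&\ge\|I-X\|+\gamma_{\mathcal B}(I,Ex_m)\\
&\ge\gamma_{\mathcal B}(X,Ex_m).
\end{aligned}$$
Apply this to a sequence of paths whose lengths tend to $\gamma_{\mathcal B}(X,Ex_m)$. Since $S$ is finite, some point $I$ occurs infinitely often, and this point satisfies (2). □

## 3 The grid points as a finite dominating set

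For $I\in S$ and a fundamental direction $d_i$, the *construction line* $(I+d_i)_{\mathcal B}$ consists of the points $I+\lambda d_i$, $\lambda\ge0$, that are seen from $I$. The *grid lines* are the facets of the barriers and the construction lines that contain more than one point. Their union is the grid $\mathcal G$ of [5]. A *grid point* is a point lying on two nonparallel grid lines, and $\mathcal P(\mathcal G)$ denotes the finite set of grid points.

Every point of $S$ is a grid point. An extreme point of a barrier lies on two nonparallel facets. A facility in the interior of $F$ emits grid lines in all fundamental directions. A facility in the relative interior of a facet emits one not parallel to that facet, because some fundamental direction points strictly to its outer side.

**Theorem 1 (Hamacher and Klamroth [5])** *Under the assumptions of Section 2, the problem $1/P/\mathcal B/\gamma_{\mathcal B}/\sum$ has an optimal solution in $\mathcal P(\mathcal G)$.*

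**Proof:** We first check that optimal solutions exist. By Lemma 1 with $Y=X$, each feasible point sees all feasible points near it. By (1) and the triangle inequality, the set on which $\gamma_{\mathcal B}(\cdot,Ex_m)$ is finite is therefore open and closed in $F$, and the function is continuous on it. By connectedness this set contains all existing facilities, so $f_{\mathcal B}(Ex_1)<\infty$. Since $f_{\mathcal B}(X)\ge w_1\|Ex_1-X\|$, the set of optimal solutions is nonempty and compact.

Let $X$ be an optimal solution that is not a grid point. Then $X\notin S$, and some vector $v\neq0$ is parallel to every grid line through $X$. (If there is no such line, any $v\ne 0$ will do.) We show that
$$X+tv\ \text{ is optimal whenever $|t|$ is sufficiently small.}\tag{3}$$
These points are feasible, because $X$ lies either in the interior of $F$ or in the relative interior of a facet, which is then parallel to $v$.

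Choose $I_1,\dots,I_M$ by Lemma 2. They see all feasible points $Y$ near $X$, so for these points
$$f_{\mathcal B}(Y)\le h(Y):=\sum_{m=1}^M w_m\bigl(\|I_m-Y\|+\gamma_{\mathcal B}(I_m,Ex_m)\bigr),\qquad h(X)=f_{\mathcal B}(X).\tag{4}$$
Each vector $I_m-X$ is nonzero, and each function $t\mapsto\|I_m-X-tv\|$ is affine near $t=0$:

- If $I_m-X$ is not a positive multiple of a fundamental direction, then the norm is linear near $I_m-X$.
- If $I_m-X$ is a positive multiple of $d_i$, then $X$ lies on the construction line leaving $I_m$ in the fundamental direction $-d_i$, because $I_m$ sees $X$. Hence $v$ is parallel to $I_m-X$, and the norm is linear along the ray spanned by this vector.

Thus $t\mapsto h(X+tv)$ is affine near $0$. By (4) and the optimality of $X$ it has a local minimum at $0$, so it is constant near $0$. Now (4) yields (3).

By (3), every optimal solution outside $\mathcal P(\mathcal G)$ is the midpoint of two other optimal solutions, and one of these has a larger Euclidean norm. An optimal solution of largest Euclidean norm is therefore a grid point. □

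The same argument recovers the description of all optimal solutions in [5, Corollary 3]. Call the connected components of $\mathcal G\setminus\mathcal P(\mathcal G)$ *open edges* and those of $F\setminus\mathcal G$ *open cells*.

**Corollary 1** *Under the same assumptions, the set of optimal solutions is a union of grid points, closures of open edges and closures of open cells.*

**Proof:** Let $X$ be optimal and not a grid point. If $X$ lies on an open edge, then near $X$ this edge is contained in $X+\mathbb Rv$, so its points near $X$ are optimal by (3). If $X$ lies in an open cell, only the first of the two cases above occurs. Then $h$ is affine, and hence constant, in a full neighborhood of $X$, and all points near $X$ are optimal by (4).

The closed set of optimal solutions thus meets each open edge or open cell in a relatively open subset. If it meets one of them, it therefore contains its closure. □

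## 4 Conclusion and extensions

The discretization theorem of [5] follows from one local property of visibility and the piecewise linearity of the norm. The symmetry of the norm and the convexity of the barriers play only a small role, and both can be relaxed.

Symmetry was used only to know that $-d_i$ is a fundamental direction. Let the unit ball be any convex polygon with the origin in its interior, and let travel be directed from the new facility to the existing ones. If the construction lines are drawn in the directions $-d_1,\dots,-d_\delta$, the proof of Theorem 1 applies unchanged. The symmetric extension proposed in [5, Section 5], which draws both $d_i$ and $-d_i$, is therefore not needed.

The barriers may also be pairwise disjoint simple polygons, convex or not, provided that all their corners take the place of the extreme points. Let $H_e$ be the open halfplane on the side of $e$ on which the barrier adjoins $e$. Only the claim in Lemma 1 that a blocked segment $[X,Y']$ meets $R$ needs a new justification. Near a point $Z$ where the segment leaves $\operatorname{int}(B)$, this interior is a halfplane $H_e$ with $Z\in e$, or the intersection or union of two such halfplanes. A point of the segment just before $Z$ lies in one of these halfplanes, and hence so does $X$. Thus $Z\in R$, and the rest of the proof is unchanged.
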